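\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{mdframed}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ghafull}{\textsc{Minimum Envy Graphical House Allocation}\xspace}
\newcommand{\gha}{\textsc{ME-GHA}\xspace}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\Wone}{\textsf{W[1]}}
\newcommand{\fpt}{\textsf{FPT}\xspace}
\newcommand{\val}{\alpha}
\newcommand{\envy}{\mathsf{envy}}

\title{Minimum Envy Graphical House Allocation\\ with Few Values per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
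In \ghafull (\gha), $n$ houses are given to $n$ agents on a social graph so as to minimize the total envy along its edges. Inamdar, Jain and Pandey [2026] showed that, for binary valuations on disjoint edges, an allocation with envy at most one can be found efficiently. They asked whether the exact optimum is computable in polynomial time for binary or bi-valued valuations on disjoint edges or on paths.

We show that it is on disjoint edges, and that the problem is \NP-hard on paths. More generally, if every agent uses at most $d$ distinct values and every connected component has at most $c$ agents, then \gha is fixed-parameter tractable in $c+d$. We then determine how far tractability extends, for every fixed $d\ge2$ and every hereditary graph class. The problem is polynomial-time solvable if, for some $k$, each graph in the class either has a clique modulator of size at most $k$, or has a vertex cover of size at most $k$ once its components with at most $k$ vertices are discarded. On every other hereditary class it is \NP-hard, already for binary valuations. One of the reductions also proves \Wone-hardness in the size of a clique modulator, again for binary valuations.
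\end{abstract}

\section{Introduction}

House allocation is the fair division problem in which every agent receives exactly one indivisible item. An allocation in which nobody prefers another agent's house often does not exist, but many of these comparisons hardly matter, because people measure themselves against those they know. \citet{beynier} therefore placed the agents on a \emph{social graph} and required envy-freeness only along its edges. \citet{hosseini23} turned this into an optimization problem, \ghafull (\gha), whose objective is the sum of the envy over all edges. Their work and its follow-up \citep{hosseini24} concentrate on agents who share a single valuation.

\citet{ijp} took up the case of non-identical valuations. Their parameterized algorithms exploit a small number $\ell$ of \emph{house types}, where houses of one type are interchangeable for all agents. One of their results makes no assumption on $\ell$: if the valuations are binary and the graph has maximum degree one, then a greedy procedure finds an allocation with envy at most one. They single out the exact complexity of the binary and bi-valued cases, on disjoint edges and on paths, as their main concrete open question.

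This question points to a weaker restriction than having few house types. Call an instance \emph{$d$-valued} if each agent assigns at most $d$ distinct values to the houses, as happens when agents rate houses on a short scale. Both the values and the grouping of the houses may depend on the agent. An instance with $\ell$ house types is $\ell$-valued, whereas a binary instance may have $n$ house types. In this paper we ask how much of the tractability found by \citet{ijp} survives when only $d$ is bounded.

\subsection{Our results and contributions}

We first improve the greedy result. On $d$-valued instances whose components have at most $c$ agents, an optimal allocation can be computed with $f(c,d)\cdot n^2\log n$ arithmetic operations, for a computable function $f$ (Theorem~\ref{thm:fpt}). The case $c=d=2$ answers the question about disjoint edges. The main step is a proximity lemma: some optimal allocation differs from a greedy one on a number of components that is bounded in terms of $c$ and $d$. For fixed $c$ and $d$, the problem stays polynomial if we add large components whose union has a vertex cover of fixed size (Theorem~\ref{thm:mixed}).

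We then show where such improvements stop. All our lower bounds hold for \emph{binary} valuations.
\begin{itemize}
\item On a path, it is \NP-complete to decide whether an envy-free allocation exists, even when an allocation with envy one is given (Theorem~\ref{thm:path}). This answers the question about paths. It also shows that $\ell$ cannot be replaced by $d$ in the treewidth algorithm of \citet{ijp}, unless $\mathsf{P}=\NP$.
\item The same question is \NP-complete on trees in which the deletion of a single vertex leaves maximum degree one (Theorem~\ref{thm:spider}).
\item \gha is \NP-hard on complete bipartite graphs, and it is \Wone-hard parameterized by the size of a clique modulator or of a vertex cover (Theorem~\ref{thm:twopart}). Complete bipartite graphs and the clique modulator parameter were left open by \citet{ijp}, even for unrestricted valuations.
\end{itemize}

Together with one further reduction and a Ramsey argument, these results give a complete classification (Theorem~\ref{thm:dichotomy}). Call a graph \emph{$k$-tame} if it has a clique modulator of size at most $k$, or if the union of its components with more than $k$ vertices has a vertex cover of size at most $k$. Let $\mathcal G$ be a hereditary class. If all graphs in $\mathcal G$ are $k$-tame for a common $k$, then $d$-valued \gha is polynomial-time solvable on $\mathcal G$ for every fixed $d$. Otherwise, binary \gha is \NP-hard on $\mathcal G$. Thus, on hereditary classes, the vertex covers, clique modulators and small components that appear in the work of \citet{ijp} are the only sources of tractability, and the boundary is the same for every $d\ge2$. Table~\ref{tab:summary} lists the results.

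\subsection{Related work}

For strict ordinal preferences, \citet{beynier} showed that local envy-freeness is \NP-complete on disjoint edges and on paths, and \Wone-hard in the vertex cover number. Their first result shows that the parameter $d$ cannot be dropped from Theorem~\ref{thm:fpt}. For identical valuations, \gha is polynomial on a path and \NP-hard on disjoint unions of paths or of stars \citep{hosseini23}, as well as on trees \citep{hosseini24}. All of these hardness results use an unbounded number of values. Like the reductions of \citet{hosseini23}, our reduction for paths confines a connected set of identical agents to one class of houses. \citet{madathil} and \citet{dhar} study binary valuations with surplus houses and prove hardness for other objectives, such as the number of envious agents. Theorem~\ref{thm:twopart}(b) uses the same count of edges meeting a clique in a regular graph as a reduction of \citet{dhar}. Local envy with bundles of items is treated by \citet{bredereck} and \citet{eiben}.

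Giving each of several disjoint edges two houses that its agents consider equal is a rainbow matching problem for equivalence relations. Such problems have been studied from an extremal viewpoint \citep{clemens,correia}. The reservoir in our algorithm follows the idea of the absorbing method \citep{rrs}; see \citet{kkm} and \citet{han} for algorithms that decide the existence of perfect matchings in dense hypergraphs. We use no theorem from these papers. Lemma~\ref{lem:ramsey} is a Ramsey-type statement of a familiar kind, close to results of \citet{lozin} and \citet{choi}, and we prove the form that we need.

\begin{table}[ht]
\centering
\footnotesize
\begin{tabular}{|l|l|c|}
\hline
\textbf{Social graph} & \textbf{Result} & \textbf{Theorem}\\
\hline
\multicolumn{3}{|c|}{\textbf{Algorithms for $d$-valued instances}}\\
\hline
Components of size at most $c$ & $f(c,d)\cdot n^2\log n$ operations & \ref{thm:fpt}\\
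$k$-tame graphs & polynomial for fixed $d$ and $k$ & \ref{thm:mixed}\\
\hline
\multicolumn{3}{|c|}{\textbf{Lower bounds for binary instances}}\\
\hline
Paths; star forests & zero envy is \NP-complete & \ref{thm:path}\\
One vertex away from maximum degree one & zero envy is \NP-complete & \ref{thm:spider}\\
Complete graph minus a matching & \NP-hard & \ref{thm:cocktail}\\
Clique modulator of size $k$ & \NP-hard, \Wone-hard in $k$ & \ref{thm:twopart}(a)\\
Complete bipartite, one side of size $k$ & \NP-hard, \Wone-hard in $k$ & \ref{thm:twopart}(b)\\
Any hereditary class that is $k$-tame for no $k$ & \NP-hard & \ref{thm:dichotomy}\\
\hline
\end{tabular}
\caption{Overview of the results.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

We write $[q]=\{1,\dots,q\}$ and $x^+=\max\{x,0\}$. The neighborhood of a vertex $v$ is $N(v)$, and we identify a connected component with its vertex set.

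\begin{mdframed}
\textbf{Minimum Envy Graphical House Allocation} (\gha)\\[0.4em]
\textbf{Input:} A graph $G=(V,E)$ on $n$ agents, a set $H$ of $n$ houses, and a valuation $\val_v\colon H\to\mathbb Q_{\ge0}$ for every $v\in V$.\\[0.4em]
\textbf{Output:} A bijection $\pi\colon V\to H$, called an allocation, that minimizes
\[
\envy(\pi)=\sum_{v\in V}\ \sum_{u\in N(v)}\bigl(\val_v(\pi(u))-\val_v(\pi(v))\bigr)^+ .
\]
\end{mdframed}

The inner sum is the envy of agent $v$, and $\pi$ is \emph{envy-free} if $\envy(\pi)=0$. Hardness of \gha refers to deciding whether the optimum is at most a given number. For \fpt and \Wone-hardness, see \citet{cygan}.

\begin{definition}[Few-Valued and Binary Instances]
An instance is \emph{$d$-valued} if $|\val_v(H)|\le d$ for every agent $v$. It is \emph{bi-valued} if it is $2$-valued, and \emph{binary} if all values lie in $\{0,1\}$.
\end{definition}

In a binary instance, an agent \emph{likes} the houses that it values at $1$, and is \emph{happy} if it holds one of them. A happy agent has no envy. The envy of an unhappy agent is the number of its neighbors who hold a house that it likes. An \emph{indifferent} agent likes no house, and a \emph{dummy} is a house that no agent likes.

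\begin{definition}[Tame Graphs]
A \emph{vertex cover} is a set of vertices meeting every edge. A \emph{clique modulator} is a set of vertices whose complement is a clique. A graph is \emph{$k$-tame} if it has a clique modulator of size at most $k$, or if the union of its components with more than $k$ vertices has a vertex cover of size at most $k$.
\end{definition}

A graph class is \emph{hereditary} if it is closed under taking induced subgraphs. We write $G+G'$ for the disjoint union, $tG$ for $t$ disjoint copies, $\overline G$ for the complement, and $G\vee G'$ for $G+G'$ with all edges between the two parts added. The path on $t$ vertices is $P_t$.

\begin{definition}[Obstructions]\label{def:obs}
The \emph{spider} $S_t$ has a center $z$ and edges $za_i$ and $a_ib_i$ for $i\in[t]$. The \emph{friendship graph} $F_t$ is obtained from $S_t$ by adding all edges $zb_i$. The nine \emph{obstructions of order $t$} are
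\[
P_t,\quad tK_{1,t},\quad S_t,\quad F_t,\quad \overline{tK_2},\quad 2K_t,\quad K_t+\overline{K_t},\quad K_{t,t},\quad K_t\vee\overline{K_t}.
\]
\end{definition}

\section{Exact Algorithms when the Social Graph has Small Components}

Throughout this section, instances are $d$-valued and the agents are ordered arbitrarily. A \emph{group} is a nonempty union of components. Each agent numbers its distinct values with elements of $[d]$. For a group $C$ and a house $h$, let $\chi_C(h)\in[d]^{|C|}$ list the numbers that the agents of $C$ give to $h$. The group $C$ is \emph{flat} under an allocation $\pi$ if $\chi_C$ is constant on $\pi(C)$. No agent of a flat group has any envy.

Let $D$ be another group, with agents $w_1<\dots<w_q$. The \emph{view that $C$ has of $D$} under $\pi$ is
\[
\bigl(\chi_C(\pi(w_1)),\dots,\chi_C(\pi(w_q))\bigr).
\]
If $|C|=|D|=q$, there are at most $d^{q^2}$ possible views.

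\subsection{Some Optimal Allocation is Close to the Greedy One}

We start with two auxiliary lemmas that remove the envy of several groups at once.

\begin{lemma}\label{lem:cross}
Fix an allocation, and let $C_1,\dots,C_q,D_1,\dots,D_q$ be disjoint groups of size $q$. Suppose that each $C_i$ has the same view of all the $D_j$, and that each $D_j$ has the same view of all the $C_i$. Then these groups can redistribute their houses so that all of them become flat.
\end{lemma}

\begin{proof}
Give $C_i$ the houses of the $i$-th agents of $D_1,\dots,D_q$, and give $D_j$ the houses of the $j$-th agents of $C_1,\dots,C_q$. Every house is used once, and flatness follows from the assumption on the views.
\end{proof}

\begin{lemma}\label{lem:exchange}
There is a computable function $R(q,d)$ with the following property. Under any allocation, any family of $R(q,d)$ disjoint groups of size at most $q$ has a nonempty subfamily whose members can redistribute their houses so that all of them become flat.
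\end{lemma}

\begin{proof}
Put $\kappa=d^{2q^2}$, $a=q\kappa$, $b=q\kappa^a$ and $R(q,d)=q(a+b)$. Some $a+b$ of the groups have a common size $p\le q$. Split them into a family $\mathcal A$ of size $a$ and a family $\mathcal B$ of size $b$. Label each pair in $\mathcal A\times\mathcal B$ with the two views that its groups have of each other. There are at most $\kappa$ labels. Hence some $p$ groups $D_1,\dots,D_p\in\mathcal B$ have the same vector of labels towards $\mathcal A$. Next, some $p$ groups $C_1,\dots,C_p\in\mathcal A$ have the same label with $D_1$. All pairs $(C_i,D_j)$ now have the same label, and Lemma~\ref{lem:cross} applies.
\end{proof}

Suppose that every component has at most $c$ agents, and put $g=c\,d^c$. The following extends the greedy procedure of \citet[Theorem~3.2]{ijp}. Process the components in any order. While at least $g$ houses remain, some $|C|$ of them agree under $\chi_C$, where $C$ is the current component, and we give those to $C$. Once fewer than $g$ houses remain, assign them arbitrarily. We call the result a \emph{greedy allocation}. At most $g$ components are not flat under it.

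\begin{lemma}[Proximity]\label{lem:prox}
Consider a $d$-valued instance whose components have at most $c$ agents, and let $\mu$ be a greedy allocation. Some optimal allocation agrees with $\mu$ on all but at most $\rho=g+(c+1)^2R(c^2,d)$ components.
\end{lemma}

\begin{proof}
Call a component \emph{changed} in an allocation if one of its agents does not hold its house under $\mu$. Let $\pi$ be an optimal allocation with the fewest changed components, and suppose that it has more than $\rho$ of them. Write $R=R(c^2,d)$.

The \emph{patch} of a changed component $C$ consists of $C$ and all components that hold a house of $\mu(C)$ under $\pi$. Every component in a patch is changed. A patch has at most $c+1$ components. A component $D$ lies in at most $c+1$ patches, namely its own and those of the components that hold a house of $\pi(D)$ under $\mu$. So each patch meets at most $(c+1)^2$ patches, itself included. At least $(c+1)^2R$ changed components are flat under $\mu$. Among these we can therefore select $C_1,\dots,C_R$ with pairwise disjoint patches.

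Let $D_i$ be the union of the components other than $C_i$ in the patch of $C_i$, so that $|D_i|\le c^2$. To \emph{restore} $C_i$, give every $v\in C_i$ the house $\mu(v)$, and give the other houses held by the patch to $D_i$ in some fixed way. This only permutes houses within the patch, so any subset of the $R$ restorations can be carried out.

If some $D_i$ is empty, then restoring $C_i$ does not increase the envy and reduces the number of changed components, a contradiction. Otherwise, apply Lemma~\ref{lem:exchange} to $D_1,\dots,D_R$ under the allocation in which every $C_i$ has been restored. Let $J\ne\emptyset$ index the resulting subfamily. Starting again from $\pi$, restore only the $C_i$ with $i\in J$, and then redistribute the houses of the $D_i$ with $i\in J$ as in the lemma. All components in these patches are now flat, and no other component is affected. The new allocation is thus optimal. It has no new changed component, and the $C_i$ with $i\in J$ are no longer changed. This contradicts the choice of $\pi$.
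\end{proof}

\subsection{Using Component Size and Number of Values as Parameters}

Trying all sets of $\rho$ components already gives a polynomial-time algorithm for fixed $c$ and $d$. We next make the exponent an absolute constant.

\begin{theorem}\label{thm:fpt}
On $d$-valued instances whose components have at most $c$ agents, \gha can be solved with $f(c,d)\cdot n^2\log n$ arithmetic operations, for a computable function $f$.
\end{theorem}

\paragraph{Algorithmic idea.}
We set aside a bounded reservoir of components, and classify all other components and houses by how they interact with it. The reservoir lets us substitute an item for another one of the same class without creating envy. So we need not search for a few components that trade exactly their own houses. It suffices to find a cheap partial allocation that uses the right number of items of each class, and this can be done by color coding \citep{ayz}.

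\begin{proof}
An \emph{item} is a component or a house. A \emph{block of size $q$} is a tuple $(C,h_1,\dots,h_q)$, where $C$ is a component with $q$ agents and the $h_j$ are distinct houses. It gives $h_j$ to the $j$-th agent of $C$, and its \emph{cost} is the resulting envy within $C$. An allocation is a partition of the items into blocks. Compute a greedy allocation $\mu$, and call its blocks \emph{$\mu$-blocks}. If all of them are flat, return $\mu$. Otherwise put
\[
r=\rho+g,\qquad s=r(c+1),\qquad T=r+2cs+c\,d^{2c^2}.
\]

\paragraph{Classes of items.}
For every $q\le c$, place $T$ flat $\mu$-blocks of size $q$ in the \emph{reservoir}, or all of them if there are fewer. Consider a flat $\mu$-block of size $q$ outside the reservoir. Its \emph{profile} records $q$ and, for each reservoir block of size $q$, the two views that the components of these two blocks have of each other under $\mu$. Such a block is \emph{common} if at least $T$ flat $\mu$-blocks outside the reservoir have its profile.

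The \emph{class} of an item in a common block consists of the profile of that block and the position of the item in the tuple. Every other item forms a class of its own. There are at most $c\,d^{2c^2T}$ profiles, and at most $g+cT+Tc\,d^{2c^2T}$ of the $\mu$-blocks are not common. Hence the number of classes is bounded in terms of $c$ and $d$.

Call a set $\mathcal F$ of pairwise disjoint blocks \emph{admissible} if there is a set $\mathcal Q$ of at most $r$ $\mu$-blocks, including all those that are not flat, such that $\mathcal F$ and $\mathcal Q$ contain equally many items of every class.

Some admissible set has cost equal to the optimum. Indeed, let $\pi$ be given by Lemma~\ref{lem:prox}, and consider the at most $r$ components that are changed in $\pi$ or are not flat under $\mu$. Let $\mathcal Q$ and $\mathcal F$ be their blocks under $\mu$ and $\pi$, respectively. These two sets contain the same items, and every other block of $\pi$ has cost zero.

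\paragraph{Extending an admissible set.}
Conversely, we show that every admissible $\mathcal F$ extends to an allocation in which all other blocks are flat. Let $\mathcal Q$ be a witness, and let $I_{\mathcal F}$ and $I_{\mathcal Q}$ be the sets of items used by $\mathcal F$ and $\mathcal Q$. Both have size at most $s$. There is a class-preserving bijection
\[
\sigma\colon I_{\mathcal F}\setminus I_{\mathcal Q}\to I_{\mathcal Q}\setminus I_{\mathcal F}.
\]
In the $\mu$-blocks outside $\mathcal Q$, replace every item $x\in I_{\mathcal F}$ by $\sigma(x)$. Components of one class have the same size, so the resulting tuples are blocks, and together with $\mathcal F$ they partition the items. At most $s$ blocks are \emph{modified} in this step. Each of them was common, because $x$ and $\sigma(x)$ are distinct items of one class. The unmodified $\mu$-blocks outside $\mathcal Q$ are flat.

We repair the modified blocks one at a time, using at most $2c-1$ further blocks for each. Call a $\mu$-block \emph{available} if it is not in $\mathcal Q$, was not modified, and has not been used in a repair. At most $r+s+(2c-1)s=r+2cs$ blocks are ever unavailable.

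Let $B$ be a modified block, obtained from a common block of size $q$ and profile $p$. By the choice of $T$, there are $q-1$ available common blocks with profile $p$. The reservoir contains $T$ blocks of size $q$, since a flat $\mu$-block of that size lies outside it. At least $c\,d^{2c^2}$ of these are available. Among them we can choose $q$, with components $D_1,\dots,D_q$, for which $p$ records the same pair of views.

The component of $B$ comes from a $\mu$-block with profile $p$, so its view of $D_j$ is the one recorded in $p$. The $i$-th house of $B$ is the $i$-th house of some $\mu$-block with profile $p$, so its image under $\chi_{D_j}$ is the $i$-th entry of the other recorded view. Thus the views between $B$ and $D_j$ are exactly those recorded in $p$. Lemma~\ref{lem:cross} therefore applies, with $B$ and the $q-1$ common blocks on one side and $D_1,\dots,D_q$ on the other, and makes all $2q$ components flat. After the last repair, every block outside $\mathcal F$ is flat.

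\paragraph{Finding a cheapest admissible set.}
By the above, extending a cheapest admissible set yields an optimal allocation. An admissible set has at most $r$ blocks. Its \emph{pattern} is obtained by replacing each item with its class, and whether a set is admissible depends only on its pattern. Up to classes, a witness $\mathcal Q$ is described by its blocks that are not common and by its number of common blocks of each profile. We can therefore enumerate all candidate patterns, each with a witness, in time depending only on $c$ and $d$.

Fix a pattern, and number its positions $1,\dots,t$, where $t\le s$. By \citet{nss}, for a set of $N\ge t$ elements one can construct, in time $2^{O(t)}N\log N$, a family of $2^{O(t)}\log N$ maps to $[t]$ such that each $t$-subset is mapped injectively by one of them. Apply this to the at most $2n$ items, and compose the maps with all permutations of $[t]$. For any $t$ distinct items $x_1,\dots,x_t$, one of the resulting maps sends $x_j$ to $j$ for all $j$.

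For each map, allow at position $j$ only the items that have the required class and are mapped to $j$. Disjointness is then automatic, so we optimize each block of the pattern separately. To do so, try each allowed component $C$. The cost of $(C,h_1,\dots,h_q)$ is determined by $C$ and $\chi_C(h_1),\dots,\chi_C(h_q)$. So we keep, for each position, one allowed house for every value of $\chi_C$ that occurs, and compare the at most $d^{c^2}$ combinations. The cheapest set found over all patterns and maps is a cheapest admissible set.

\paragraph{Running time.}
We suppress factors that depend only on $c$ and $d$. The maps $\chi_C$, the allocation $\mu$, the classes and the final extension take $O(n^2)$ operations. There are $O(\log n)$ pairs of a pattern and a map, and each takes $O(n^2)$ operations.
\end{proof}

\begin{corollary}
For bi-valued instances on graphs of maximum degree at most one, \gha can be solved exactly with $O(n^2\log n)$ arithmetic operations.
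\end{corollary}

\subsection{\gha on Tame Graphs}

Large components compete with the small ones for houses. If the large components have a small vertex cover, then Lemma~\ref{lem:exchange} controls this competition as well.

\begin{theorem}\label{thm:mixed}
For all fixed $d$ and $k$, \gha can be solved in polynomial time on $d$-valued instances with a $k$-tame social graph.
\end{theorem}

\begin{proof}
By exhaustive search, find a set $X$ of at most $k$ vertices that witnesses tameness. Try all of the at most $n^k$ assignments of houses to $X$. Fix one, and let $H'$ be the set of remaining houses. It suffices to find an optimal extension.

\paragraph{Clique modulator.}
This case is due to \citet[Theorem~4.8]{ijp}. If an agent $v\notin X$ holds $h$, its envy towards the rest of the clique is $\sum_{h'\in H'}(\val_v(h')-\val_v(h))^+$. The envy between $v$ and $X$, in both directions, also depends only on $v$ and $h$. An optimal extension is therefore a minimum-weight bipartite matching, which can be found in polynomial time \citep{kuhn}.

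\paragraph{Vertex cover.}
Let $W$ be the union of the components with at most $k$ vertices, let $X$ be a vertex cover of $G-W$, and put $I=V\setminus(W\cup X)$. All neighbors of agents in $I$ lie in $X$. Hence the envy outside $W$ is a constant plus $\sum_{v\in I}w(v,\pi(v))$, where $w(v,h)$ is the envy on the edges at $v$ when $v$ holds $h$. Compute an injection $\eta\colon I\to H'$ of minimum total weight. Put $S=H'\setminus\eta(I)$ and $R=R(k,d)$.

Let $\pi$ be an optimal extension that minimizes $|\pi(W)\setminus S|$. We claim that $|\pi(W)\setminus S|<kR$. Regard $\eta$ and $\pi|_I$ as matchings between $I$ and $H'$. In their symmetric difference, every agent has degree zero or two. So every house $h\in\pi(W)\setminus S=\eta(I)\setminus\pi(I)$ is an end of an alternating path whose other end is a house $h'\in\pi(I)\cap S$. These paths are disjoint. To \emph{switch} at $h$, give the agents on its path their houses under $\eta$, and give $h'$ to the agent of $W$ who held $h$. A switch does not increase the total weight, since otherwise the opposite change would improve $\eta$.

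If the claim fails, choose $R$ houses of $\pi(W)\setminus S$ that are held by distinct components. Apply Lemma~\ref{lem:exchange} to these components under the allocation obtained by making all $R$ switches. Now return to $\pi$, make only the switches that belong to the resulting subfamily, and redistribute its houses as in the lemma. Its components become flat, the other components of $W$ are unaffected, and the total weight does not increase. We obtain an optimal extension in which $W$ holds fewer houses outside $S$, a contradiction.

Since $|\pi(W)|=|S|$, the claim leaves $n^{O(kR)}$ candidates for $\pi(W)$. For each of them, we solve the instance on $W$ by Theorem~\ref{thm:fpt} and the instance on $I$ by a minimum-weight matching.
\end{proof}

\section{Hardness of \gha in the Binary Case}

In this section we prove hardness for induced subgraphs of each of the nine families in Definition~\ref{def:obs}. Membership in \NP{} is immediate throughout, and all constructions take polynomial time.

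\subsection{Paths and Star Forests}

\begin{theorem}\label{thm:path}
For binary valuations, it is \NP-complete to decide whether an envy-free allocation exists when the social graph is a path, and also when it is a disjoint union of stars. For paths, this holds even if an allocation with envy one is part of the input.
\end{theorem}

\begin{proof}
We reduce from \textsc{Set Cover} \citep{karp}.

\paragraph{Source problem.}
We are given subsets $E_1,\dots,E_m$ of a set $U$ of size $s\ge1$, and ask whether some $k$ of them cover $U$. After adding an empty set, we may assume that $E_m=\emptyset$ and $1\le k<m$.

\paragraph{Construction.}
Put $r=s+m$, and create disjoint sets $B_1,\dots,B_m$ of $r$ agents each. To obtain a path, make each $B_j$ a path, and link $B_j$ to $B_{j+1}$ through one new indifferent agent, called a \emph{spacer}. To obtain a star forest, make each $B_j$ a star and use no spacers. The houses are the elements of $U$, a set $Y$ of $kr-s$ further houses, and enough dummies to match the number of agents. Every agent of $B_j$ likes exactly $Y\cup E_j$.

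\paragraph{Forward direction.}
Let $J$ index a cover of size $k$. Give each element of $U$ to an agent in some $B_j$ such that $j\in J$ and $E_j$ contains the element. There is room for this since $r\ge s$. Give $Y$ to the other $kr-s$ agents of these sets, and dummies to everyone else. For $j\in J$, all agents of $B_j$ are happy. For $j\notin J$, all neighbors of agents of $B_j$ hold dummies. So there is no envy.

\paragraph{Backward direction.}
In an envy-free allocation, two adjacent agents of $B_j$ are both happy or both unhappy. Since $B_j$ is connected, its agents are all happy or all unhappy. Let $J$ index the happy sets. A house of $Y$ can only be held in a happy set or by a spacer, so
\[
kr-s\le|J|\,r+m-1 .
\]
As $s+m-1<r$, this gives $|J|\ge k$. On the other hand, the happy sets hold $|J|\,r$ houses from $Y\cup\bigcup_{j\in J}E_j$, and $|Y\cup U|=kr$. Hence $|J|=k$ and $\bigcup_{j\in J}E_j=U$.

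\paragraph{An allocation with envy one.}
On the path, give $Y$ to the first $kr-s$ agents who are not spacers, give $U$ to agents of $B_m$, and give dummies to the rest. The only envious agent is the first agent of $B_k$ who holds a dummy, and its envy is one.
\end{proof}

\subsection{Spiders, Friendship Graphs and Complements of Matchings}

The next two reductions start from formulas in conjunctive normal form in which every clause has two or three distinct variables, and every variable occurs twice positively and once negatively. Satisfiability remains \NP-complete for these formulas by the construction of \citet{tovey}. Namely, take a formula with three distinct variables per clause, and write every clause twice. Replace the occurrences of each variable by fresh copies tied together by a cycle of implications. Finally, negate each copy that has two negative occurrences.

Let the formula have $\nu$ variables and $m$ clauses. For variable $i$ we create three \emph{occurrence houses}: $p_i$ for its negative occurrence, and $q_i,q_i'$ for its positive ones. Let $O_j$ be the set of occurrence houses of clause $j$. A choice of one house from every $O_j$ is \emph{consistent} if, for every $i$, either $p_i$ is not chosen or neither $q_i$ nor $q_i'$ is chosen. Choosing a true literal in each clause shows that the formula is satisfiable exactly when a consistent choice exists.

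\begin{theorem}\label{thm:spider}
For binary valuations, it is \NP-complete to decide whether an envy-free allocation exists on connected induced subgraphs of spiders, and also on connected induced subgraphs of friendship graphs.
\end{theorem}

\begin{proof}
One construction serves both cases.

\paragraph{Construction.}
Start from $S_\nu$ or $F_\nu$. Attach to the center $z$ the following leaves: clause agents $u_1,\dots,u_m$, a set of $\nu$ \emph{guards}, and $\nu$ indifferent agents. The result is an induced subgraph of $S_{3\nu+m}$ or $F_{3\nu+m}$, and has $4\nu+m+1$ agents. The houses are the $3\nu$ occurrence houses, a house $x$, a set $Y$ of $\nu$ houses, and $m$ dummies. The liked sets are
\[
z:\ Y\cup\{x\},\qquad \text{guards}:\ Y,\qquad u_j:\ O_j\cup\{x\},\qquad a_i:\ \{x,p_i,q_i,q_i'\},\qquad b_i:\ \{q_i,q_i'\}.
\]

\paragraph{Forward direction.}
Take a consistent choice. Give $x$ to $z$, the set $Y$ to the guards, and the chosen house of $O_j$ to $u_j$. If $p_i$ is not chosen, give it to $a_i$. Otherwise give $q_i$ to $a_i$ and $q_i'$ to $b_i$. Assign the other houses arbitrarily. An unhappy agent is then either indifferent, or is some $b_i$ whose neighbors hold houses in $\{p_i,x\}$. In both cases it has no envy.

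\paragraph{Backward direction.}
Take an envy-free allocation. The center likes $\nu+1$ houses and is adjacent to all but at most $\nu$ of the other agents, so it must be happy. If it held a house of $Y$, all $\nu$ guards would have to be happy with the other $\nu-1$ houses of $Y$. Thus $z$ holds $x$, which forces all $u_j$ and all $a_i$ to be happy. If $a_i$ does not hold $p_i$, then it holds one of $q_i,q_i'$, and $b_i$ must hold the other. The houses of the clause agents therefore form a consistent choice.
\end{proof}

\begin{theorem}\label{thm:cocktail}
For binary valuations, \gha is \NP-hard when the social graph is a complete graph with a matching removed.
\end{theorem}

\begin{proof}
We use the same formulas.

\paragraph{Construction.}
For variable $i$, agent $a_i$ likes $\{p_i,q_i\}$ and agent $b_i$ likes $\{p_i,q_i'\}$. For clause $j$, agent $u_j$ likes $O_j$. Every occurrence house has an \emph{owner}, a further agent who likes only that house. All pairs of agents are adjacent, except for the pairs $a_i,b_i$. There are $2\nu+m$ dummies, and we ask for envy at most $2\nu+m$.

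Define the \emph{load} of an agent $a_i$, $b_i$ or $u_j$ to be its envy, plus one if it holds an occurrence house. The additional unit accounts for the envy of the owner of that house. The total envy is thus at least the sum of the loads, with equality if all remaining occurrence houses are with their owners.

The load of $u_j$ is $1$ if it is happy, and at least $|O_j|\ge2$ otherwise. Now consider a pair $a_i,b_i$. An unhappy member of the pair has envy $1$ if its partner holds a house that it likes, and envy $2$ otherwise. This gives three cases.
\begin{itemize}
\item If the pair holds no occurrence house, its total load is $4$.
\item If it holds one, its total load is at least $2$. Equality holds exactly when both members like that house, that is, when the house is $p_i$.
\item If it holds two, its total load is at least $2$. Equality holds exactly when both members are happy.
\end{itemize}
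In particular, a pair with load $2$ holds $p_i$ or holds both $q_i$ and $q_i'$.

\paragraph{Forward direction.}
Give the houses of a consistent choice to the clause agents. If $p_i$ is not chosen, give it to $a_i$ and give a dummy to $b_i$. Otherwise give $q_i$ to $a_i$ and $q_i'$ to $b_i$. Give the remaining occurrence houses to their owners, and dummies to the other owners. The envy is $2\nu+m$.

\paragraph{Backward direction.}
If the envy is at most $2\nu+m$, then every clause agent has load $1$ and every pair has load $2$. The clause agents then hold a consistent choice.
\end{proof}

\subsection{Clique Modulator and Vertex Cover as Parameters}

\begin{theorem}\label{thm:twopart}
Suppose that the agents are partitioned into sets $A$ and $B$. For binary valuations, \gha is \NP-hard, and \Wone-hard parameterized by $|B|$, in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ is a clique, and there are no edges between $A$ and $B$;
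\item[(b)] $A$ is an independent set, and all edges between $A$ and $B$ are present.
\end{enumerate}
In both cases one may require $B$ to be a clique, or require it to be an independent set. In case~(b), the hardness holds for deciding whether an envy-free allocation exists.
\end{theorem}

\begin{proof}
We reduce from \textsc{Clique}, which is \NP-hard and is \Wone-hard in the clique size $k$ \citep{karp,cygan}. Both reductions have $|B|=k$, and neither depends on the edges inside $B$.

\paragraph{Source problem.}
Let $\Gamma$ be the input graph, with $N$ vertices, $M$ edges and maximum degree $\Delta$. Let $k\ge3$, and put $\kappa=\binom k2$. Adding a copy of $K_{k+2,k+2}$ and joining the components by bridges creates no triangle. We may therefore assume that $\Gamma$ is connected, $N>k$, $\Delta\ge k$ and $M\ge N+\kappa$. In both reductions, the houses are the vertices of $\Gamma$, a further set $Y$, and dummies.

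\paragraph{Construction for (a).}
Let $|Y|=M-\kappa-(N-k)$, which is positive, and put $L=\kappa|Y|+N+1$. For each edge $uv$ of $\Gamma$, the set $A$ contains an \emph{edge agent} who likes $Y\cup\{u,v\}$. For each vertex $v$, it contains $L$ \emph{fans} who like only $v$. The $k$ agents of $B$ are indifferent. There are $LN+\kappa$ dummies, and we ask for envy at most
\[
\tau=L(N-k)+\kappa|Y| .
\]

\paragraph{Forward direction for (a).}
Give a $k$-clique $Q$ to $B$. Since $\Gamma$ is connected, it has a spanning forest in which every tree contains exactly one vertex of $Q$, taken as its root. Give each vertex outside $Q$ to the agent of the edge that joins it to its parent. Exactly $|Y|$ other edges are not contained in $Q$, and their agents receive $Y$. Everyone else receives a dummy. The fans have total envy $L(N-k)$, and each of the $\kappa$ unhappy edge agents has envy $|Y|$.

\paragraph{Backward direction for (a).}
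Take an allocation with envy at most $\tau$. The holder of a vertex in $A$ is envied by at least $L-1$ fans of that vertex, and $(L-1)(N-k+1)=\tau+k>\tau$. So $B$ holds a set $Q$ of $k$ vertices. Then $A$ holds all of $Y$, and it holds exactly $M-\kappa$ houses that are not dummies. If $j$ fans are happy, then the set $Z$ of edges with an unhappy agent has size at least $\kappa+j$. The total envy is
\[
L(N-k)-j+\sum_{e\in Z}\bigl(|Y|+|e\setminus Q|\bigr)\ \ge\ \tau+j(|Y|-1)+\sum_{e\in Z}|e\setminus Q| .
\]
Hence all edges of $Z$ lie inside $Q$. As $|Z|\ge\kappa$, the set $Q$ is a clique.

\paragraph{Construction for (b).}
Add loops to $\Gamma$ until every vertex lies in exactly $\Delta$ edges, counting each loop once. A set $Q$ of $k$ vertices now meets $k\Delta-e(Q)$ edges, where $e(Q)\le\kappa$ is the number of non-loop edges inside $Q$. Let $|Y|=k\Delta-\kappa$. This number is nonnegative and at most the number $M'$ of edges, loops included. For every edge, $A$ contains an agent who likes $Y$ and the ends of that edge. The set $A$ also contains $N-k$ guards. The guards and the $k$ agents of $B$ like exactly the vertices of $\Gamma$. There are $M'-|Y|$ dummies.

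\paragraph{Forward direction for (b).}
Give a $k$-clique $Q$ to $B$, the other vertices to the guards, and $Y$ to the agents of the edges meeting $Q$. The other edge agents receive dummies. Their neighbors are the agents of $B$, whose houses they do not like, so there is no envy.

\paragraph{Backward direction for (b).}
Take an envy-free allocation. Since $N>k$, some vertex is held in $A$. All agents of $B$ are therefore happy, and they hold a set $Q$ of $k$ vertices. This forces the guards to be happy, so they hold all other vertices. The agent of an edge meeting $Q$ must also be happy, and so it holds a house of $Y$. Thus $k\Delta-e(Q)\le k\Delta-\kappa$, and $Q$ is a clique.
\end{proof}

The set $B$ is a clique modulator in case~(a) and a vertex cover in case~(b). For either parameter $k$, \citet{ijp} give an algorithm with running time $\ell^k\,n^{O(1)}$. The next corollary shows that $d$ cannot take the place of $\ell$ in these algorithms, unless $\fpt=\Wone$.

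\begin{corollary}
For binary valuations, \gha is \Wone-hard parameterized by the size of a clique modulator. On complete bipartite graphs it is \NP-hard, and \Wone-hard parameterized by the vertex cover number.
\end{corollary}

\section{\gha on Hereditary Graph Classes}

It remains to show that there is no gap between the algorithms and the reductions.

\begin{lemma}\label{lem:ramsey}
For every $t\ge1$ there is a $k$ such that every graph with no induced obstruction of order $t$ is $k$-tame.
\end{lemma}

\begin{proof}
Call a sequence of disjoint vertex pairs $(a_i,b_i)$ \emph{homogeneous} if, for $i<j$, the presence of each of the four edges $a_ia_j$, $b_ib_j$, $a_ib_j$, $b_ia_j$ does not depend on $i$ and $j$. By Ramsey's theorem with $16$ colors, there is an $s\ge2t$ such that any $s$ disjoint pairs contain a homogeneous subsequence of length $2t$. Likewise, there is an $s'$ such that any $s'$ disjoint pairs contain one of length $s+1$. Put $\lambda=(2s')^t$ and $k=\lambda t$. Let $G$ have no induced obstruction of order $t$.

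\paragraph{Case 1: $G$ has a clique of size $s$.}
Suppose that $G$ also has an independent set of size $s+1$. At least $s$ of its vertices lie outside the clique. Pair them with the vertices of the clique, and pass to a homogeneous subsequence of length $2t$. Then $a_1,\dots,a_t,b_{t+1},\dots,b_{2t}$ induce $K_t+\overline{K_t}$ or $K_t\vee\overline{K_t}$. So there is no such independent set.

Suppose next that $G$ has $s'$ disjoint pairs of nonadjacent vertices, and take a homogeneous subsequence of length $s+1$. The $a_i$ cannot be independent, so they form a clique, and so do the $b_i$. If $a_ib_j$ and $b_ia_j$ are both edges for $i<j$, we obtain an induced $\overline{tK_2}$. Otherwise we may assume by symmetry that $a_ib_j$ is not an edge for $i<j$, and then $a_1,\dots,a_t,b_{t+1},\dots,b_{2t}$ induce $2K_t$. Hence a maximal family of disjoint nonadjacent pairs has fewer than $s'$ members. Its vertices form a clique modulator of size less than $2s'\le k$.

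\paragraph{Case 2: $G$ has no clique of size $s$.}
For a vertex $z$, let $E_z$ be the set of edges of $G-z$ that have an end in $N(z)$. Suppose that $E_z$ contains $s'$ disjoint edges $a_ib_i$, named so that $a_i\in N(z)$. In a homogeneous subsequence of length $s+1$, the $a_i$ are independent and so are the $b_i$. If $a_ib_j$ or $b_ia_j$ were an edge for $i<j$, we would obtain an induced $K_{t,t}$ as above. So the subsequence is an induced matching with at least $2t$ edges. The vertex $z$ is adjacent to $t$ of the $b_i$ or nonadjacent to $t$ of them, which gives an induced $F_t$ or $S_t$. It follows that the ends of a maximal matching in $E_z$ form a set $C_z$ of fewer than $2s'$ vertices, and this set covers $E_z$.

Fix a component and a vertex $v$ in it. Define
\[
X_0=\{v\},\qquad X_{j+1}=X_j\cup\bigcup_{z\in X_j}C_z ,
\]
so that $|X_j|\le(2s')^j$. We show by induction that $X_j$ covers every edge with an end at distance at most $j$ from $v$. This is clear for $j=0$. Let $ab$ be an edge with $a$ at distance $j+1$, and let $z$ be a neighbor of $a$ at distance $j$. The set $X_j$ contains $a$ or $z$. If it contains neither $a$ nor $b$, then $z\in X_j$ and $ab\in E_z$, so $C_z\subseteq X_{j+1}$ covers $ab$. This completes the induction.

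Since $G$ has no induced $P_t$, every vertex of the component is within distance $t$ of $v$. Thus $X_t$ is a vertex cover of the component, of size at most $\lambda$. If the component has more than $k=\lambda t$ vertices, then more than $\lambda(t-1)$ of them lie outside $X_t$. These are independent, and each has a neighbor in $X_t$, so the component contains an induced $K_{1,t}$. As $G$ has no induced $tK_{1,t}$, fewer than $t$ components have more than $k$ vertices. Their union has a vertex cover of size at most $\lambda t=k$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a hereditary graph class.
\begin{enumerate}
\item If there is a $k$ such that every graph in $\mathcal G$ is $k$-tame, then for every fixed $d$, \gha is polynomial-time solvable on $d$-valued instances whose social graph is in $\mathcal G$.
\item Otherwise, \gha is \NP-hard on binary instances whose social graph is in $\mathcal G$.
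\end{enumerate}
\end{theorem}

\begin{proof}
The first part is Theorem~\ref{thm:mixed}. In the second case, Lemma~\ref{lem:ramsey} shows that $\mathcal G$ contains an obstruction of every order. One of the nine families occurs for infinitely many orders. Within a family, each graph is an induced subgraph of the next, so $\mathcal G$ contains the whole family and all its induced subgraphs. Hardness now follows from Theorem~\ref{thm:path} for $P_t$ and $tK_{1,t}$, from Theorem~\ref{thm:spider} for $S_t$ and $F_t$, and from Theorem~\ref{thm:cocktail} for $\overline{tK_2}$. It follows from Theorem~\ref{thm:twopart}(a) for $2K_t$ and $K_t+\overline{K_t}$, and from Theorem~\ref{thm:twopart}(b) for $K_{t,t}$ and $K_t\vee\overline{K_t}$.
\end{proof}

For classes that are closed under all subgraphs, three obstructions suffice, and the hardness holds already for zero envy.

\begin{corollary}
Let $\mathcal G$ be closed under taking subgraphs. If $\mathcal G$ omits some path, some star forest and some spider, then $d$-valued \gha is polynomial-time solvable on $\mathcal G$ for every fixed $d$. Otherwise it is \NP-hard to decide whether a binary instance on $\mathcal G$ has an envy-free allocation, so no polynomial-time multiplicative approximation exists unless $\mathsf{P}=\NP$.
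\end{corollary}

\begin{proof}
In the first case, $\mathcal G$ omits $P_t$, $tK_{1,t}$ and $S_t$ for some common $t$. The graph $F_t$ contains $S_t$, and the other five obstructions of order $t$ contain $P_t$, as a subgraph. So Lemma~\ref{lem:ramsey} and Theorem~\ref{thm:mixed} apply. The second case follows from Theorems~\ref{thm:path} and~\ref{thm:spider}.
\end{proof}

\section{Outlook}

We have classified the hereditary classes on which \gha is tractable when every agent uses a fixed number of values. The boundary is narrow. A star together with any number of disjoint edges is tractable, but joining the center of the star to one end of each of those edges makes the binary case \NP-hard.

Some quantitative questions remain. The function $f$ in Theorem~\ref{thm:fpt} comes from repeated pigeonhole arguments and is very large, and we do not know the best possible radius in Lemma~\ref{lem:prox}. The exponent in Theorem~\ref{thm:mixed} has to grow with $k$ unless $\fpt=\Wone$, but it may be possible to remove its dependence on $d$. Finally, our reductions for $\overline{tK_2}$, $2K_t$ and $K_t+\overline{K_t}$ use a positive envy threshold, and they leave the approximability of these cases open.

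\end{document}
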